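# Recovering Knowledge of Factivity in Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knower Paradox disappears if the knower is factive but is not assumed to know it. Must all of that knowledge be given up? Alexander and Pedersen proved this resolution consistent over every closed generic background. Their theorem therefore lets the knower keep any set of instances of factivity whose addition leaves the background closed generic, and there is always a largest such set. We determine how hard these sets can be to find, for closed generic backgrounds that include the axioms of K4. For a background given by one further propositional schema in one variable, the largest set is $\Sigma^1_1$-complete, which is the worst possible for a recursively enumerable background. For another background, whose consequences are decidable, new knowledge of factivity can be recovered in this way, but not by any hyperarithmetical set of instances. By contrast, nothing new is recovered by a finite set, or over a background with the finite model property.

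## 1 Introduction

Whoever resolves a paradox by withdrawing an axiom schema may be asked whether every instance had to go. Consistency alone seldom singles out the instances to keep. McGee [11] showed, for example, that there are many incompatible maximal consistent sets of instances of Tarski's schema, none of them recursively axiomatizable.

For the Knower Paradox [10], the work of Alexander and Pedersen [3] suggests a canonical answer. Their resolution retains factivity, $\mathrm K\varphi\to\varphi$, and withdraws the assumption that factivity is known. They prove it consistent whenever the background knowledge is *closed generic*, and they prove that no closed generic theory contains every instance of factivity. Some instances, however, can be moved into the background without harming closed genericity. Since that property is preserved by unions, there is a largest set of instances that can be moved. It measures how far their theorem goes toward restoring what the resolution withdrew.

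This paper gives sharp bounds on that set. All our backgrounds are closed generic and include the axioms of K4.

- For one background, given by a single further schema in one variable, the largest set is $\Sigma^1_1$-complete. Finding it by repeatedly discarding unsupported instances takes exactly $\omega_1^{\mathrm{CK}}$ steps. It is undecidable even whether adding one given instance preserves closed genericity.
- Over decidable backgrounds, the problems of recovering *any* new knowledge of factivity are computationally the same as the problems of finding paths through computable trees. In particular, an improvement may exist although no hyperarithmetical improvement does.
- Finite sets of instances never yield new knowledge. Neither do infinite sets if the background has the finite model property.

Generic theories originate in Alexander's work [1, 2] on Carlson's knowing machines [6]. Those papers and [3] settle the genericity of particular schemas, and we know of no published complexity bound for the notion. Several of our tools have precedents. The coding of machine configurations in a transitive frame adapts Chagrov's method of proving undecidability [7]. Recurring computations are a standard source of $\Sigma^1_1$-hardness [8], and Blair [4] found the same complexity in greatest fixed points of logic programs. The instances we recover support one another in an infinite regress, like the lines of Shamkanov's non-well-founded derivations in provability logic [14]. What we add is a way to make closed genericity detect recurrence, by interleaving failures of Löb's axiom with failures of factivity.

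Section 2 collects preliminaries, and Section 3 states the problem. Section 4 develops three tests for closed genericity. Section 5 presents the lower bounds, and Section 6 treats the cases in which nothing can be recovered. Section 7 discusses the scope of the results. The two longer constructions are in Appendix A.

## 2 Preliminaries

We use the logic of [3] with a countably infinite set of atoms, one of which is $p$. Formulas are built using $\neg,\wedge,\vee,\to$ and $\mathrm K$. We abbreviate $p\to p$ by $\top$ and $\neg\mathrm K\neg\varphi$ by $\Diamond\varphi$.

A *model* assigns arbitrary truth values to the atoms and to the formulas $\mathrm K\varphi$, and evaluates the connectives classically. Entailment, written $\models$, is thus tautological consequence, and it is compact. A *theory* is any set $X$ of formulas. It is *closed* if it includes $\mathrm KX=\{\mathrm K\varphi:\varphi\in X\}$. We write $\overline X$ for the least closed theory including $X$.

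The theory $\mathbf V$ consists of the formulas $\mathrm K\varphi$ with $\varphi$ valid. The theories $\mathbf K$, $\mathbf{KK}$ and $\mathbf T$ consist, respectively, of all instances of
$$\mathrm K(\varphi\to\psi)\to(\mathrm K\varphi\to\mathrm K\psi),\qquad \mathrm K\varphi\to\mathrm{KK}\varphi,\qquad \mathrm K\varphi\to\varphi .$$
Put $\mathbf Q=\mathbf V\cup\mathbf K\cup\mathbf{KK}$.

**Definition 1** ([3]). For a theory $U$ and a set $S$ of atoms, the model $\mathscr M_{U,S}$ makes exactly the atoms in $S$ true, and makes $\mathrm K\varphi$ true exactly when $U\models\varphi$. A theory $X$ is *closed generic* if $\mathscr M_{U,S}\models X$ for all $S$ and all closed $U\supseteq X$. ◀

**Lemma 2** ([3, Proposition 14, Lemmas 15 and 9]).

1. Unions of closed generic theories are closed generic.
2. $\mathbf Q$ is closed generic.
3. (Necessitation) If $U\supseteq\mathbf V\cup\mathbf K$ is closed and $U\models\varphi$, then $U\models\mathrm K\varphi$.

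Write $X\vdash\varphi$ for $\overline{\mathbf Q\cup X}\models\varphi$. By Lemma 2(3), this means that $\varphi$ is derivable from $X$ and the axioms of K4 by modus ponens and necessitation. Substitution into members of $X$ is not allowed.

A *structure* is a Kripke model with a transitive relation $R$. We say that $w$ *sees* $v$ if $wRv$. Every point of a structure determines a model in the above sense, and every reflexive point satisfies $\mathbf T$. A theory *fails* at a point if one of its members is false there. The following facts about K4 are standard [7].

**Lemma 3.**

1. $X\vdash\varphi$ if and only if $\varphi$ holds throughout every structure throughout which $X$ holds.
2. For finite $X$, finite structures suffice in (1), and $X\vdash\varphi$ is decidable uniformly in $X$ and $\varphi$.
3. $X\cup\{\psi\}\vdash\varphi$ if and only if $X\vdash(\psi\wedge\mathrm K\psi)\to\varphi$.

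In particular, replacing a subformula by a tautologically equivalent one does not affect $\vdash$.

A *tree* is a nonempty subset of $\mathbb N^{<\omega}$ closed under initial segments, and a *path* is an infinite branch. Completeness refers to many-one reducibility. We use two theorems of Kleene (see [13, Chapter 16]). There is a uniformly computable sequence of trees $\mathcal T_n$ such that $\{n:\mathcal T_n\text{ has a path}\}$ is $\Sigma^1_1$-complete. There is also a computable tree with paths but no hyperarithmetical path. Finally, a monotone arithmetical inductive definition on $\mathbb N$ closes by stage $\omega_1^{\mathrm{CK}}$, and its stages below $\omega_1^{\mathrm{CK}}$ are hyperarithmetical [15, 9].

## 3 A Formalization of the Recovery Problem

Let $\kappa$ be the Knower axiom $p\leftrightarrow\mathrm K\neg p$. The paradox is that $\overline{\mathbf V\cup\mathbf K\cup\mathbf T\cup\{\kappa\}}$ is inconsistent. The resolution leaves $\mathbf T$ outside the closure:
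$$\mathrm{KP}(H)=\overline{H\cup\{\kappa\}}\cup\mathbf T .$$

**Theorem 4** (Alexander and Pedersen [3, Theorems 20 and 27]). If $H$ is closed generic and $U=\overline{H\cup\{\kappa\}}$, then $\mathscr M_{U,\emptyset}\models\mathrm{KP}(H)$. No closed generic theory includes $\mathbf T$.

We ask how much of $\mathbf T$ this theorem allows back inside the closure.

**Definition 5.** A *background* is a closed generic theory $H\supseteq\mathbf Q$. It is *decidable* if both $H$ and $\{\varphi:H\vdash\varphi\}$ are computable.

A *recovery* for $H$ is a set $F\subseteq\mathbf T$ such that $H\cup F$ is closed generic. It is *proper* if $H\cup\{\kappa\}\nvdash\varphi$ for some $\varphi\in F$. The union of all recoveries for $H$ is denoted $\mathrm{Max}(H)$. ◀

For every recovery $F$, the theory $\mathrm{KP}(H\cup F)$ is consistent and says that each member of $F$ is known. The recovery is proper exactly when the knower of Theorem 4 knows more over $H\cup F$ than over $H$. By Lemma 2(1), $\mathrm{Max}(H)$ is itself a recovery.

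## 4 Three Tests for Closed Genericity

The first test gives our upper bounds.

**Lemma 6.** A theory $X\supseteq\mathbf Q$ is closed generic if and only if $\mathbf Q\cup\mathrm KX$ entails every member of $X$. Hence $F\subseteq\mathbf T$ is a recovery for a background $H$ if and only if $\mathbf Q\cup\mathrm KH\cup\mathrm KF$ entails every member of $F$.

*Proof.* It suffices to show that the models of $\mathbf Q\cup\mathrm KX$ are exactly the models $\mathscr M_{U,S}$ with $U\supseteq X$ closed. Each such $\mathscr M_{U,S}$ satisfies $\mathrm KX$ by definition, and satisfies $\mathbf Q$ by Lemma 2(2).

Conversely, let $\mathscr M\models\mathbf Q\cup\mathrm KX$, and put $U=\{\varphi:\mathscr M\models\mathrm K\varphi\}$. Then $U\supseteq X$, and $U$ is closed by $\mathbf{KK}$. By compactness, $\mathbf V$ and $\mathbf K$, it contains every formula it entails. So $\mathscr M=\mathscr M_{U,S}$, where $S$ is the set of atoms true in $\mathscr M$. ∎

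The second test produces backgrounds and recoveries.

**Definition 7.** For a formula $\varphi$, let
$$\mathrm{again}(\varphi)=\Diamond\varphi\wedge\mathrm K(\varphi\to\Diamond\varphi),\qquad \mathrm{last}(\varphi)=\varphi\wedge\mathrm K\neg\varphi,$$
and let $\tau(\varphi)$ be $\mathrm K\neg\varphi\to\neg\varphi$. ◀

The formula $\tau(\varphi)$ belongs to $\mathbf T$, is tautologically equivalent to $\neg\mathrm{last}(\varphi)$, and is entailed by $\neg\varphi$. The formula $\mathrm{again}(\varphi)$ says that Löb's axiom fails for $\neg\varphi$. Part (1) below is a form of the familiar calculation that derives Löb's axiom from Löb's rule [5].

**Lemma 8.** Let $U\supseteq\mathbf Q$ be closed, and let $S$ be a set of atoms.

1. If $U\models\neg\mathrm{again}(\varphi)$, then $\mathscr M_{U,S}\models\neg\mathrm{again}(\varphi)$.
2. If $U\models\mathrm{again}(\varphi)\to\Diamond\psi$, then $\mathscr M_{U,S}\models\mathrm{again}(\varphi)\to\Diamond\psi$.

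Consequently, adding to $\mathbf Q$ any formulas of the form $\mathrm{again}(\varphi)\to\Diamond\psi$, or conjunctions of such formulas, yields a background.

*Proof.* (1) Suppose $\mathscr M_{U,S}\models\mathrm{again}(\varphi)$. Then $U\not\models\neg\varphi$ and $U\models\varphi\to\Diamond\varphi$. Necessitation gives $U\models\mathrm K(\varphi\to\Diamond\varphi)$, so $U\models\varphi\to\mathrm{again}(\varphi)$. Hence $U\not\models\neg\mathrm{again}(\varphi)$.

(2) Suppose $\mathscr M_{U,S}\not\models\Diamond\psi$. Then $U\models\neg\psi$, so $U\models\mathrm K\neg\psi$, so $U\models\neg\mathrm{again}(\varphi)$. Apply (1).

The last assertion follows from (2) and Lemma 2(2). ∎

The third test shows that a formula cannot be recovered.

**Definition 9.** A structure is *grounded* if it has no infinite sequence $w_0Rw_1R\cdots$ consisting of irreflexive points. ◀

By transitivity, such a sequence has no repetitions. Thus finite structures are grounded.

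**Lemma 10.** Let $X$ be a closed generic theory that holds at all reflexive points of a structure. Then each point at which $X$ fails is irreflexive and sees another point at which $X$ fails. In particular, if the structure is grounded, $X$ holds throughout it.

*Proof.* Suppose $X$ holds at every point seen by $w$. Let $U$ be the set of formulas true at all those points, and let $S$ be the set of atoms true at $w$. Then $U\supseteq X$, and $U$ is closed by transitivity. Since $U$ contains every formula it entails, $\mathscr M_{U,S}$ is the model determined by $w$. So $X$ holds at $w$. Both assertions follow. ∎

The lemma applies to $X=H\cup F$ whenever $H$ holds throughout the structure and $F$ is a recovery for $H$.

## 5 Two Lower Bounds

One might hope that over a decidable background some improvement can be found effectively whenever one exists. Our first theorem rules this out.

**Theorem 11.** For every computable tree $\mathcal T$ there is a decidable background $H$ such that:

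- (i) every path through $\mathcal T$ computes a proper recovery for $H$; and
- (ii) every proper recovery for $H$ computes a path through $\mathcal T$.

Conversely, for every decidable background $H$ there is a computable tree $\mathcal T$ satisfying (i) and (ii).

The proof is in Appendix A.1. Applying the theorem to Kleene's tree gives the following.

**Corollary 12.** Some decidable background has a proper recovery but has no hyperarithmetical proper recovery.

The backgrounds constructed for Theorem 11 make separate assumptions about infinitely many atoms. Backgrounds in epistemic logic are more often finite lists of schemas. Our second theorem shows that one schema beyond $\mathbf Q$ already produces the greatest possible complexity.

**Theorem 13.** For every recursively enumerable (r.e.) background $H$:

1. $\mathrm{Max}(H)$ is $\Sigma^1_1$;
2. the union of all r.e. recoveries for $H$ is $\Sigma^0_3$; and
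3. $\{\varphi\in\mathbf T:H\cup\{\varphi\}\text{ is closed generic}\}$ is $\Sigma^0_1$.

There is a formula in one atom whose substitution instances, together with $\mathbf Q$, form a background $H^*$ for which all three sets are complete in their respective classes.

The proof uses nondeterministic register machines.

**Definition 14.** A *machine* has registers $1,\dots,r$, where $r\ge1$, and a finite set of states, which are natural numbers. Each state is either *ordinary* or a *tick*.

There are finitely many instructions $(\ell,i,o,\ell')$ with $\ell$ ordinary and $o\in\{+,-,0\}$. Such an instruction permits a move from state $\ell$ to state $\ell'$ which, respectively, increments register $i$, decrements it provided it is positive, or leaves it unchanged provided it is zero. From a tick state $\ell$ the only move is to a designated ordinary state $\ell^+$, with the registers unchanged.

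A *configuration* is a tuple $c=(c_0,\dots,c_r)$ giving the state $c_0$ and the register contents. It is called ordinary or a tick according to its state. A run is *recurrent* if it is at a tick infinitely often. A configuration is *recurrent* if some recurrent run starts from it. ◀

**Lemma 15.** For every machine there are a formula $\alpha$ in one atom and a computable assignment of formulas $\tau_c\in\mathbf T$ to tick configurations $c$ with the following properties. Let $H$ consist of $\mathbf Q$ and all substitution instances of $\alpha$.

- (a) $H$ is a background.
- (b) For each recurrent run, $\{\tau_c:c\text{ is a tick on the run}\}$ is a recovery for $H$.
- (c) There is a grounded structure throughout which $H\cup\{\kappa\}$ holds, and in which $\tau_c$ fails somewhere for every non-recurrent tick $c$.

We prove Lemma 15 in Appendix A.2.

*Proof of Theorem 13.* By Lemma 6 and compactness, $F\subseteq\mathbf T$ is a recovery exactly when each member of $F$ is entailed by a finite subset of $\mathbf Q\cup\mathrm KH\cup\mathrm KF$. This condition is arithmetical in $F$, is $\Pi^0_2$ in an r.e. index for $F$, and is $\Sigma^0_1$ when $F$ is a given singleton. The upper bounds follow.

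For the lower bounds, recall that register machines can perform any computable operation by a deterministic subroutine [12]. They can also guess a number, by a loop of ordinary states that either increments a register or exits. A run that never exits such a loop is not recurrent.

We combine three programs with disjoint sets of states into one machine. Each starts in a tick state, with $n$ in register 1 and zero in the others. After that it ticks only where indicated.

*Program 1.* Starting from the empty sequence, repeatedly guess a number and append it. Halt if the sequence leaves Kleene's tree $\mathcal T_n$, and otherwise tick and continue. Let $Z_1=\{n:\mathcal T_n\text{ has a path}\}$.

*Program 2.* Let $Z_2=\{n:\exists u\,\forall v\,\exists w\,D(n,u,v,w)\}$ be $\Sigma^0_3$-complete, with $D$ computable. Guess $u$. For $v=0,1,\dots$ in turn, search for a suitable $w$, and tick on finding it.

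*Program 3.* Let $Z_3$ be $\Sigma^0_1$-complete. Search for a witness that $n\in Z_3$, and on finding one return to the initial configuration.

Let $c(j,n)$ be the initial configuration of Program $j$ on input $n$. It is recurrent if and only if $n\in Z_j$. Let $H^*$ be the background that Lemma 15 provides for this machine.

If $n\notin Z_j$, then $\tau_{c(j,n)}$ belongs to no recovery, by Lemmas 15(c) and 10. If $n\in Z_j$, it belongs to the recovery of Lemma 15(b). For $j=2$ the run is computable, so this recovery is r.e. For $j=3$ the recovery is the singleton $\{\tau_{c(3,n)}\}$. Thus $n\mapsto\tau_{c(j,n)}$ reduces $Z_j$ to the $j$th set in the theorem. ∎

For a fixed r.e. set $F$, consistency of a formula with $\mathrm{KP}(H^*\cup F)$ is a $\Pi^0_1$ question. Asking for consistency over all recoveries at once is much harder.

**Corollary 16.** The set of formulas that are consistent with $\mathrm{KP}(H^*\cup F)$ for every recovery $F$ for $H^*$ is $\Pi^1_1$-complete.

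*Proof.* The set is $\Pi^1_1$ by Lemma 6. It suffices to show that, for a tick $c$, it contains $\neg\mathrm K\tau_c$ exactly when $c$ is not recurrent.

If $c$ is recurrent, then $\mathrm K\tau_c\in\mathrm{KP}(H^*\cup F)$ for some recovery $F$. Otherwise, let $F$ be any recovery and put $U=\overline{H^*\cup F\cup\{\kappa\}}$. By Lemma 10, $U$ holds throughout the structure of Lemma 15(c), so $U\not\models\tau_c$. Thus $\mathscr M_{U,\emptyset}$ satisfies $\neg\mathrm K\tau_c$, and it satisfies $\mathrm{KP}(H^*\cup F)$ by Theorem 4. ∎

The lower bound persists if any consequence of the resolved theory may be moved into the background, whether or not it is an instance of $\mathbf T$.

**Corollary 17.** The largest closed generic subset of $\{\varphi:\mathrm{KP}(H^*)\models\varphi\}$ is $\Sigma^1_1$-complete.

*Proof.* It is the union of the closed generic subsets that include $\mathbf Q$, so it is $\Sigma^1_1$ by Lemma 6. It contains $\tau_c$ for every recurrent tick $c$. In the structure of Lemma 15(c) it holds at every reflexive point, and hence everywhere by Lemma 10. So it contains no other $\tau_c$. ∎

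There is a natural way to search for $\mathrm{Max}(H)$. Start with all of $\mathbf T$ and discard unsupported instances, setting
$$F_0=\mathbf T,\qquad F_{\beta+1}=\{\varphi\in\mathbf T:\mathbf Q\cup\mathrm KH\cup\mathrm KF_\beta\models\varphi\},$$
with intersections at limit stages. The step is monotone, so by Lemma 6 the sequence decreases to $\mathrm{Max}(H)$.

**Corollary 18.** For every r.e. background this sequence stabilizes by stage $\omega_1^{\mathrm{CK}}$. For $H^*$ it does not stabilize earlier.

*Proof.* The sets $\mathbf T\setminus F_\beta$ are the stages of a monotone arithmetical inductive definition. If the sequence for $H^*$ stabilized earlier, $\mathrm{Max}(H^*)$ would be hyperarithmetical, contrary to Theorem 13. ∎

## 6 Negative Results about Recoveries

The proper recoveries above are infinite, and the arguments use infinite structures. Both features are necessary. Say that $H$ has the *finite model property* if, whenever $H\nvdash\varphi$, the formula $\varphi$ fails somewhere in a finite structure throughout which $H$ holds.

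**Theorem 19.** Let $F$ be a recovery for a background $H$. If $F$ is finite, or if $H$ has the finite model property, then $H\vdash\varphi$ for every $\varphi\in F$. In particular, $F$ is not proper.

*Proof.* Suppose $\varphi\in F$ and $H\nvdash\varphi$. There are two cases.

*Case 1: $H$ has the finite model property.* Then $\varphi$ fails in a finite, hence grounded, structure throughout which $H$ holds. This contradicts Lemma 10.

*Case 2: $F$ is finite.* By Lemma 3(1), $\varphi$ fails in some structure throughout which $H$ holds. Lemma 10 gives a sequence $w_0Rw_1R\cdots$ of points at which $F$ fails. Some single formula $\mathrm K\psi\to\psi$ in $F$ fails at both $w_i$ and $w_j$, with $i<j$. But then $\mathrm K\psi$ is true at $w_i$, while $\psi$ is false at the point $w_j$, which $w_i$ sees. ∎

By Lemma 3(2), we obtain the following.

**Corollary 20.** A background consisting of $\mathbf Q$ and finitely many further formulas has no proper recovery.

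Thus over the background $\mathbf V\cup\mathbf K\cup\mathbf{KK}$ considered in [3], no recovery improves Theorem 4. The corollary also shows that the number of variables in Theorem 13 is optimal, since a schema without schematic variables is a single formula.

## 7 Discussion

Closure under unions gives closed genericity a unique best answer to the question of which instances of factivity to keep. The results above show that this answer need not be effectively describable, even in a propositional language with one operator. Over decidable backgrounds, it may be that no improvement at all is hyperarithmetical.

Two limits on these conclusions should be stated. First, they concern the genericity criterion, which is a sufficient condition for consistency. We do not claim that every consistent addition of known factivity is a recovery.

Second, they concern resolutions that restore assumptions of the original paradox without adding new principles. By Lemma 8(1), adding all formulas $\neg\mathrm{again}(\varphi)$ to $\mathbf Q$ gives a background. This amounts to assuming Löb's schema, and it makes every instance of factivity used in our constructions derivable. The difficulty lies in deciding which of those instances can be had without such further assumptions.

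We leave open whether a single background can be both decidable, as in Theorem 11, and given by finitely many schemas, as in Theorem 13, while having a $\Sigma^1_1$-complete largest recovery.

## A Proofs

### A.1 Proof of Theorem 11

Write $sn$ for the sequence $s$ extended by $n$, and let
$$\mathcal T^+=\{\emptyset\}\cup\{sn:s\in\mathcal T,\ n\in\mathbb N\}.$$
This is a computable tree including $\mathcal T$, and it has the same paths as $\mathcal T$.

For $s\in\mathcal T^+$ choose distinct atoms $q_s,r_s$ other than $p$, in such a way that these atoms and their indices can be recognized effectively. Put $\gamma_s=r_s\wedge\mathrm{again}(q_s)$. Let $H$ consist of $\mathbf Q$ and the formulas
$$\alpha_{s,n}:\quad \mathrm{again}(q_s)\to\Diamond\,\mathrm{last}(\gamma_{sn})\qquad(s\in\mathcal T,\ n\in\mathbb N).$$
Then $H$ is computable, and it is a background by Lemma 8.

Let $J=\mathcal T^+\times\{0,1\}$. Put $(s,i)\lhd(t,j)$ if either $t$ properly extends $s$, or $t=s$ and $j=1$. This relation is transitive, and every point has a successor. The points $(s,1)$ are reflexive, and the points $(s,0)$ are irreflexive.

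**Paths compute proper recoveries.** Given a path $\pi$, let
$$F=\{\tau(\gamma_s):s\text{ is an initial segment of }\pi\}.$$
This set is computable from $\pi$. Let $U\supseteq H\cup F$ be closed, and let $s$ and $sn$ be initial segments of $\pi$. Then $U\models\neg\mathrm{last}(\gamma_{sn})$. Necessitation and $\alpha_{s,n}$ give $U\models\neg\mathrm{again}(q_s)$. By Lemma 8(1), each $\mathscr M_{U,S}$ satisfies $\neg\gamma_s$, and hence $\tau(\gamma_s)$. So $F$ is a recovery.

To see that $F$ is proper, adjoin to $(J,\lhd)$ a point that sees nothing and is seen by all other points. Make $p$ true only there, $q_s$ true only at $(s,1)$, and $r_s$ true only at $(s,0)$. Then $\mathrm{again}(q_s)$ holds exactly at the points seeing $(s,1)$, and $\mathrm{last}(\gamma_s)$ holds exactly at $(s,0)$. So $H\cup\{\kappa\}$ holds throughout, while $\tau(\gamma_\emptyset)$ fails at $(\emptyset,0)$. This proves (i).

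**Extending finite countermodels.** Given $\varphi$, effectively choose a finite $I\subseteq\mathcal T^+$ that is closed under initial segments and contains every $s$ for which $q_s$ or $r_s$ occurs in $\varphi$. Let $H_I$ be the finite set of those $\alpha_{s,n}$ with $s\in I\cap\mathcal T$ such that $sn\in I$ or $n=0$.

**Lemma 21.** If $H_I\nvdash\varphi$, there is a structure on a computable set of points such that:

1. $H$ holds throughout it, and $\varphi$ fails somewhere;
2. its accessibility and truth relations are decidable; and
3. every infinite sequence $w_0Rw_1R\cdots$ of its irreflexive points computes a path through $\mathcal T$.

*Proof.* By Lemma 3(2), take a finite structure $\mathfrak M_0$, with relation $R_0$, throughout which $H_I$ holds and in which $\varphi$ fails somewhere. We replace each reflexive point by a copy of $J$.

The points of the new structure $\mathfrak M$ are the pairs $(w,\xi)$ with $w$ reflexive and $\xi\in J$, together with one pair $(w,*)$ for each irreflexive $w$. Put
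$$(w,\xi)\,R\,(v,\eta)\quad\text{iff}\quad wR_0v\ \text{ and }\ (\text{if }vR_0w\text{ then }\xi\lhd\eta).$$
If $wR_0vR_0w$, both points are reflexive, so the condition makes sense. The relation $R$ is transitive because $R_0$ and $\lhd$ are.

For $s\in\mathcal T^+\setminus I$, make $q_s$ true exactly at the points $(w,(s,1))$, and make $r_s$ true exactly at the points $(w,(s,0))$. Call all other atoms *old*, and give them at $(w,\xi)$ their values at $w$. Since every point of $J$ has a successor, the first projection is a surjective bounded morphism with respect to the old atoms. It therefore preserves the truth values of formulas in those atoms. In particular, $\varphi$ fails in $\mathfrak M$.

(1) Consider $\alpha_{s,n}$, and put $t=sn$. If $t\in I$, this formula belongs to $H_I$ and has only old atoms, so it holds throughout $\mathfrak M$.

Suppose $t\notin I$. The points satisfying $q_t$ are reflexive, and $(v,(t,0))$ sees $(v,(t,1))$. Hence $\gamma_t$ holds exactly at the points $(v,(t,0))$. These are irreflexive and finite in number, so any point seeing one of them satisfies $\Diamond\,\mathrm{last}(\gamma_t)$. It remains to show that a point $(w,\xi)$ satisfying $\mathrm{again}(q_s)$ sees one of them.

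*Case 1: $s\notin I$.* Then $(w,\xi)$ sees some $(v,(s,1))$, which sees $(v,(t,0))$.

*Case 2: $s\in I$.* Then $w$ satisfies $\mathrm{again}(q_s)$ in $\mathfrak M_0$. Since $\alpha_{s,0}\in H_I$, the point $w$ sees some $y$ satisfying $\mathrm{last}(\gamma_{s0})$ in $\mathfrak M_0$. This $y$ is irreflexive. It satisfies $\mathrm{again}(q_{s0})$, so an infinite $R_0$-sequence starts from it. By finiteness, $y$ sees a reflexive point $v$. We cannot have $vR_0w$, since $y$ would then be reflexive. Hence $(w,\xi)$ sees $(v,(t,0))$.

(2) The relation $R$ is plainly decidable. To evaluate a formula $\psi$, enlarge $I$ to a finite $I'\subseteq\mathcal T^+$ that is closed under initial segments and contains the indices occurring in $\psi$.

Form a finite frame $J'$ from $J$ by identifying all $(s,i)$ with $s\notin I'$ to a single point $\infty$, which sees only itself. For $s\in I'$, let $(s,i)$ see $\infty$ exactly when $s\in\mathcal T$. The quotient map is a bounded morphism, because members of $\mathcal T$ have infinitely many children in $\mathcal T^+$ and the other members of $\mathcal T^+$ have none.

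Repeat the construction of $\mathfrak M$ with $J'$ in place of $J$. This effectively gives a finite structure, onto which $\mathfrak M$ maps by a computable bounded morphism with respect to the atoms of $\psi$. We evaluate $\psi$ there.

(3) Since $\mathfrak M_0$ is finite, the first coordinates of such a sequence eventually all see one another. From then on the second coordinates have the form $(s_k,0)$, with each $s_{k+1}$ properly extending $s_k$. The union of the $s_k$ is a path. ∎

By Lemma 21(1), $H\vdash\varphi$ if and only if $H_I\vdash\varphi$. So $H$ is decidable.

**Proper recoveries compute paths.** Let $F$ be a proper recovery. Choose $\varphi\in F$ with $H\nvdash\varphi$, and take the structure of Lemma 21. The set of points at which $F$ fails is nonempty and r.e. in $F$. By Lemma 10, each of its members is irreflexive and sees another member. By searching, $F$ computes an infinite $R$-sequence of such points, and hence a path. This proves (ii).

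**The converse.** Let $H$ be any decidable background, and effectively list $\mathbf T$ without repetition as $\psi_0,\psi_1,\dots$. For $f:\mathbb N\to\mathbb N$, put $F_f=\{\psi_n:f(n+1)>0\}$. Impose these requirements on $f$:

- $\psi_{f(0)}\in F_f$ and $H\cup\{\kappa\}\nvdash\psi_{f(0)}$;
- for each $n$, if $f(n+1)>0$, then $f(n+1)-1$ codes a finite subset of $\mathbf Q\cup\mathrm KH\cup\mathrm KF_f$ that entails $\psi_n$.

Each requirement is uniformly decidable from finitely many values of $f$; for the first, use Lemma 3(3). So the functions meeting all of them are the paths of a computable tree. By Lemma 6, every path $f$ computes the proper recovery $F_f$. Conversely, every proper recovery computes such an $f$, by searching for the finite subsets. ∎

### A.2 Proof of Lemma 15

**The schema.** For $0\le j\le r+2$ and $0\le i\le r$, define
$$\delta_j=\Diamond^j\top\wedge\neg\Diamond^{j+1}\top,$$
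$$\lambda_i=\Diamond\delta_{i+1}\wedge\neg\delta_{i+2}\wedge\bigwedge_{j=i+2}^{r+2}\neg\Diamond\delta_j,$$
$$\sigma_i\varphi=\Diamond(\lambda_i\wedge\varphi).$$
The $\lambda_i$ are pairwise tautologically incompatible. The iterate $\sigma_i^n\top$ will represent the number $n$ in coordinate $i$.

For a state $\ell$ and formulas $\vec\varphi=(\varphi_1,\dots,\varphi_r)$, put $\varphi_0=\sigma_0^\ell\top$ and
$$E_\ell(\vec\varphi)=\Diamond\bigwedge_{i=0}^r\mathrm{last}(\sigma_i\varphi_i).$$
Then define
$$P_\ell(\vec\varphi)=\begin{cases}\mathrm{again}\bigl(E_\ell(\vec\varphi)\bigr)&\text{if $\ell$ is ordinary},\\ \mathrm{last}\bigl(E_\ell(\vec\varphi)\wedge P_{\ell^+}(\vec\varphi)\bigr)&\text{if $\ell$ is a tick}.\end{cases}$$

Write $\vec\varphi[i:=\psi]$ for $\vec\varphi$ with its $i$th entry replaced by $\psi$. Let $\alpha(\vec\varphi)$ be the conjunction, over all instructions $(\ell,i,o,\ell')$, of the formulas
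$$\begin{array}{ll}
P_\ell(\vec\varphi)\to\Diamond P_{\ell'}(\vec\varphi[i:=\sigma_i\varphi_i])&\text{if $o$ is }+,\\[2pt]
P_\ell(\vec\varphi[i:=\sigma_i\varphi_i])\to\Diamond P_{\ell'}(\vec\varphi)&\text{if $o$ is }-,\\[2pt]
P_\ell(\vec\varphi[i:=\top])\to\Diamond P_{\ell'}(\vec\varphi[i:=\top])&\text{if $o$ is }0.
\end{array}$$
The required formula is $\alpha=\alpha(p,\dots,p)$.

For a configuration $c$, let $\vec\nu_c=(\sigma_1^{c_1}\top,\dots,\sigma_r^{c_r}\top)$ and $P_c=P_{c_0}(\vec\nu_c)$. If $c$ is a tick, with successor configuration $c^+$, let
$$\tau_c=\tau\bigl(E_{c_0}(\vec\nu_c)\wedge P_{c^+}\bigr).$$
Then $\tau_c$ is tautologically equivalent to $\neg P_c$, and it is entailed by $\neg P_{c^+}$.

**Proof of (a).** Instructions start from ordinary states. So every substitution instance of $\alpha$ is a conjunction of formulas of the form $\mathrm{again}(\varphi)\to\Diamond\psi$. Apply Lemma 8.

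**Proof of (b).** The result of substituting $\theta$ for $p$ in $\alpha$ differs from $\alpha(\theta,\dots,\theta)$ only in having $\theta\to\theta$ in place of certain occurrences of $\top$. The two are therefore equivalent in every structure, and $H\vdash\alpha(\theta,\dots,\theta)$.

The argument $\varphi_i$ enters $\alpha(\vec\varphi)$ only through the conjunction $\lambda_i\wedge\varphi_i$. For $\theta=\bigvee_{i=1}^r(\lambda_i\wedge\varphi_i)$, that conjunction is tautologically equivalent to $\lambda_i\wedge\theta$. Hence $H\vdash\alpha(\vec\varphi)$ for every $\vec\varphi$.

Suppose an ordinary configuration $c$ can move to $d$. Taking $\vec\varphi=\vec\nu_c$ for an increment or a zero test, and $\vec\varphi=\vec\nu_d$ for a decrement, we obtain
$$H\vdash P_c\to\Diamond P_d.\tag{$*$}$$

Now fix a recurrent run, and let $F$ be the set in (b). Let $U\supseteq H\cup F$ be closed. Take an occurrence of a tick $c$ on the run, and let $d$ be the next tick. The configurations in between are ordinary, and the first of them is $c^+$.

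Since $\tau_d\in U$, we have $U\models\neg P_d$. Working backward along the run with necessitation and $(*)$ gives $U\models\neg P_{c^+}$. The formula $P_{c^+}$ has the form $\mathrm{again}(\varphi)$, so Lemma 8(1) gives $\mathscr M_{U,S}\models\neg P_{c^+}$ for every $S$. Hence $\mathscr M_{U,S}\models\tau_c$. Together with (a), this shows that $H\cup F$ is closed generic.

**Proof of (c).** Let $C$ be the set of non-recurrent configurations. It is closed under moves. The structure has the following distinct points:
$$z_0,\dots,z_{r+2};\qquad b;\qquad a_{i,n}\ \ (0\le i\le r,\ n\in\mathbb N);\qquad e_c,\ x_c\ \ (c\in C).$$
Its relation $R$ is the transitive closure of these arrows:

- $z_{j+1}\to z_j$ for $j\le r+1$;
- $b\to b$ and $b\to z_0$;
- $a_{i,0}\to b$, $\ a_{i,0}\to z_{i+1}$, and $a_{i,n+1}\to a_{i,n}$;
- $e_c\to z_{r+2}$, and $e_c\to a_{i,c_i}$ for $0\le i\le r$;
- $x_c\to e_c$, and $x_c\to x_d$ whenever $c$ can move to $d$;
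- $x_c\to x_c$ whenever $c$ is ordinary.

Make $p$ true only at $z_0$, and make all other atoms false everywhere. The point $z_0$ sees nothing and is seen by every other point, so $\kappa$ holds throughout.

*Step 1: The structure is grounded.* If $c\in C$ is a tick, then $x_c$ is irreflexive, since a run from $c$ back to $c$ would make $c$ recurrent. So the irreflexive points $x_c$ are exactly those with $c$ a tick.

An infinite $R$-sequence of such points would give a recurrent run from a member of $C$, which is impossible. Any other infinite $R$-sequence of irreflexive points reaches a point not of the form $x_c$. That is also impossible, because such a point sees only finitely many points.

*Step 2: $\lambda_i$ holds exactly at the points $a_{i,n}$.* Every point other than the $z_j$ sees the reflexive point $b$, so it satisfies $\Diamond^k\top$ for all $k$. Hence $\delta_j$ holds exactly at $z_j$.

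It follows that $\lambda_i$ holds at $w$ exactly when $w\ne z_{i+2}$ and the largest $j$ with $wRz_j$ is $i+1$. This largest index is $k-1$ for $z_k$ with $k\ge1$. It is $0$ for $b$, it is $k+1$ for $a_{k,n}$, and it is $r+2$ for $e_c$ and $x_c$. The claim follows.

*Step 3: Arbitrary formulas name numbers.* Let $|\varphi|_i$ be the least $n$ such that $\varphi$ holds at $a_{i,n}$, or $\infty$ if there is none. By Step 2 and transitivity, $\sigma_i\varphi$ holds at $w$ exactly when $|\varphi|_i$ is finite and $w$ sees $a_{i,|\varphi|_i}$. In particular,
$$|\top|_i=0,\qquad |\sigma_i\varphi|_i=|\varphi|_i+1,$$
where $\infty+1=\infty$. Say that $(\ell,\vec\varphi)$ *names* the tuple $(\ell,|\varphi_1|_1,\dots,|\varphi_r|_r)$. Then $(c_0,\vec\nu_c)$ names $c$.

*Step 4: Evaluating $E_\ell$.* A point satisfying $\bigwedge_{i=0}^r\mathrm{last}(\sigma_i\varphi_i)$ sees both $a_{0,0}$ and $a_{1,0}$, so it is some $e_d$ or $x_d$. It cannot be $x_d$, because every $a_{i,n}$ seen by $x_d$ is also seen by some $e_{d'}$ that $x_d$ sees.

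The point $e_d$ satisfies $\sigma_i\varphi_i$ exactly when $|\varphi_i|_i\le d_i$. It sees a point satisfying $\sigma_i\varphi_i$ exactly when $|\varphi_i|_i<d_i$. Since $|\sigma_0^\ell\top|_0=\ell$, the conjunction holds at $e_d$ exactly when $(\ell,\vec\varphi)$ names $d$.

Consequently, if $(\ell,\vec\varphi)$ names no member of $C$, then $E_\ell(\vec\varphi)$ and $P_\ell(\vec\varphi)$ hold nowhere. If it names $c\in C$, then $E_\ell(\vec\varphi)$ holds exactly at $x_c$ and the points seeing $x_c$.

*Step 5: Evaluating $P_\ell$.* Suppose $(\ell,\vec\varphi)$ names $c\in C$. There are two cases.

*Case 1: $\ell$ is ordinary.* Then $x_c$ is reflexive, so $E_\ell(\vec\varphi)\to\Diamond E_\ell(\vec\varphi)$ holds throughout. Thus $P_\ell(\vec\varphi)$ holds exactly at the points seeing $x_c$, including $x_c$ itself.

*Case 2: $\ell$ is a tick.* Then $(\ell^+,\vec\varphi)$ names $c^+\in C$, and $x_c$ sees $x_{c^+}$. By Case 1, $E_\ell(\vec\varphi)\wedge P_{\ell^+}(\vec\varphi)$ holds exactly at $x_c$ and the points seeing $x_c$. Since $x_c$ is irreflexive and $R$ is transitive, $P_\ell(\vec\varphi)$ holds exactly at $x_c$.

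In particular, $\tau_c$ fails at $x_c$ for every tick $c\in C$.

*Step 6: $H$ holds throughout.* The theory $\mathbf Q$ holds in every structure. By the first paragraph of the proof of (b), it suffices to verify each conjunct $P_\ell(\vec\psi)\to\Diamond P_{\ell'}(\vec\chi)$ of $\alpha(\vec\varphi)$, for arbitrary $\vec\varphi$.

Suppose $P_\ell(\vec\psi)$ holds at $w$. By Steps 4 and 5, $(\ell,\vec\psi)$ names some $c\in C$, and $w$ sees $x_c$. By Step 3, the corresponding instruction applies to $c$: for a decrement $c_i=|\varphi_i|_i+1>0$, and for a zero test $c_i=|\top|_i=0$. Again by Step 3, $(\ell',\vec\chi)$ names the resulting configuration $d$.

Then $d\in C$ and $x_cRx_d$, so $w$ sees $x_d$. By Step 5, $P_{\ell'}(\vec\chi)$ holds at $x_d$. Hence $\Diamond P_{\ell'}(\vec\chi)$ holds at $w$. ∎
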